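# Lifetime of the metastable branch of bipartite entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** At negative temperatures, the canonical ensemble of the purity of an $N\times N$ bipartite pure state has a highly entangled saddle point, which meets the critical point of 2D gravity at $\beta_g=-2/27$. We determine its lifetime under the Langevin dynamics on the sphere of states. For $\beta_g<\beta<0$, a Haar-random state relaxes to this saddle point and becomes nearly separable only after a time $e^{N\Phi+o(N)}$, with $\Phi$ explicit. For $\beta<\beta_g$, an eigenvalue escapes in a time of order one. At the gravity point we treat the dynamics with the trace constraint relaxed, started from the zero matrix. In a window of width $N^{-4/5}$, its lifetime divided by $N^{1/5}$ converges in law. The limit is determined by the spectra of two cubic oscillators, one self-adjoint and one PT-symmetric.

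## Introduction

The entanglement of a pure state of two $N$-level systems is encoded in its Schmidt coefficients $\lambda_1\ge\dots\ge\lambda_N$, and one of its simplest measures is the purity $\pi_{AB}=\sum_i\lambda_i^2$. Lubkin and Page [1] showed that typical states are almost maximally entangled. Atypical states were reached in [2–5] by weighting the Haar measure with $e^{-\beta N^3\pi_{AB}}$.

For $\beta<0$ this weight favors nearly separable states. The entangled solution of the saddle point equations nevertheless continues to negative temperatures. It is followed in [3] and in Chapter 4 of De Pasquale's thesis [4]. It is a Wishart distribution down to $\beta_g=-2/27$, where it meets a matrix model of 2D gravity [6], and it is continued by arcsine-type densities below $\beta_g$. The whole branch is called metastable there, from a comparison of free energies. This leaves open whether a system can reach the branch, how long it stays, and what happens to it at $\beta_g$.

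Related questions have been studied for matrix models without the trace constraint.

- David [7] computed the action of one eigenvalue crossing the barrier.
- Marinari and Parisi, building on Greensite and Halpern, used the Fokker–Planck Hamiltonian to define 2D gravity nonperturbatively [8]. Free fermions and a cubic potential appear in that literature, at a physical level of rigor.
- Biane and Speicher [9] treated the $N=\infty$ dynamics in a weakly nonconfining quartic potential.
- Allez and Dumaz [10] studied stationary states of a nonconfined Dyson gas with reinjected particles.
- Sharp metastability exponents were recently obtained for the Langevin dynamics of a vector in a spiked matrix potential [11].

We know of no earlier theorem on the lifetime of the entangled branch, or on a limit law for the lifetime at the gravity point.

Section 1 introduces the dynamics. In Sec. 2 we compute the lifetime exponent at fixed trace and prove that, for this dynamics, metastability ends exactly at $\beta_g$. The main difficulty is that the trace constraint destroys the usual monotonicity of the Coulomb gas. We replace it by an invariant region for the planar irreducible vertices of [12]. In Sec. 3 we relax the constraint, solve the escape problem at finite $N$, and take the double scaling limit. Four tools are collected in the Appendix.

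## 1. A dynamical approach to bipartite entanglement

In this section we define the dynamics and classify its stationary spectra. We then show that a detached eigenvalue drives the state towards separability. The letter $C$ denotes constants independent of $N$.

### 1.1 The model

On the unit sphere of $\mathbb C^N\otimes\mathbb C^N$, consider the diffusion with generator
$$\mathcal L=\frac1{4N^2}\big(\Delta-\beta N^3\,\nabla\pi_{AB}\cdot\nabla\big).$$
It is reversible for the canonical ensemble. Put $g=-2\beta>0$ and view $X=\sqrt N\psi$ as a matrix. The eigenvalues of $XX^\dagger$ are $x_i=N\lambda_i$. Their empirical measure $\mu^N$ has moments $m_k$, with $m_1=1$ and $u:=m_2=N\pi_{AB}$.

Let $B$ have independent complex Brownian entries with $\mathbb E|B_{ij}(t)|^2=t$. Then
$$dX=N^{-1/2}dB-X\,dM+\tfrac12\Big(gXX^\dagger-1-gu+\tfrac1{2N^2}\Big)X\,dt,\tag{1}$$
where $dM=N^{-3/2}\,\mathrm{Re\,Tr}\,X^\dagger dB$ has variance $dt/2N^2$. On functions of the eigenvalues,
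$$\mathcal L=\frac1N\sum_i\partial_ix_i\partial_i+\sum_ix_i(H_i+gx_i-1-gu)\partial_i-\frac1{N^2}\sum_{i,j}x_ix_j\partial_i\partial_j,\tag{2}$$
with $H_i=\frac2N\sum_{j\ne i}(x_i-x_j)^{-1}$.

The carré du champ satisfies $\mathsf Q(\phi,\phi)\le N^{-1}\sum_i x_i(\partial_i\phi)^2$. At positive times the eigenvalues neither collide nor vanish, since these events have codimension at least two. From (2),
$$\mathcal Lm_k=kS_k-\frac{k(k-1)}{N^2}m_k,\qquad S_k=\sum_{j=0}^{k-1}m_jm_{k-1-j}+gm_{k+1}-(1+gm_2)m_k.\tag{3}$$

Let $\tau_R$ be the first time at which $x_1\ge R$. Fix any $\ell\in(0,1)$. The **lifetime** $\tau=\tau_{\ell N}$ is the first time at which the state has squared overlap at least $\ell$ with a product state. We write $d$ for the bounded Lipschitz distance between measures.

### 1.2 Stationary distribution of the Schmidt coefficients

For $\beta_g\le\beta<0$, define $\delta\in(2,3]$ by $g=4(\delta-2)/\delta^3$. The Wishart distribution of [2–4] is
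$$\rho_\beta(x)=\frac g{2\pi}(z_*-x)\sqrt{\frac{a-x}x}\quad\text{on }[0,a],\qquad a=2\delta,\quad z_*=\frac{\delta(\delta-1)}{\delta-2}.$$
It has $m_1=1$, $u=\frac32\delta-\frac14\delta^2$ and $a\le6\le z_*$, with strict inequalities if $\beta>\beta_g$.

Put $c_\beta=1+gu$ and $G(z)=\int(z-x)^{-1}\rho_\beta(x)\,dx$. An eigenvalue at $z>a$ feels the effective potential $W$ given by $W(a)=0$ and
$$W'(z)=c_\beta-gz-2G(z)=g(z_*-z)\sqrt{1-a/z}.$$
The substitution $z=\delta(1+\cosh\theta)$ gives the height of the barrier:
$$\Phi=W(z_*)=\frac{2\sinh\theta\,(2+\cosh\theta)}{1+2\cosh\theta}-2\theta,\qquad\cosh\theta=\frac1{\delta-2}.\tag{4}$$
This is the instanton action of [7] for the present model. It behaves as $\frac2{45}[162(\beta-\beta_g)]^{5/4}$ near $\beta_g$.

**Lemma 1.** *A compactly supported probability measure on $[0,\infty)$ with $m_1=1$ and all $S_k=0$ exists if and only if $\beta\ge\beta_g$. It is then $\rho_\beta$.*

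*Proof.* Let $G$ be the Stieltjes transform of the measure. Put $c=1+gm_2$ and $Y=2G-c+gz$. The equations $S_k=0$ are equivalent to
$$zY^2=z(c-gz)^2+4gz-4(c-g).$$
The roots of this cubic are real, because $Y$ is analytic off the real axis. The largest root $z_*$ is positive, since the measure is not $\delta_0$. If it were simple, $Y\sim gz$ would give $\mathrm{Im}\,G(x+i0)>0$ just to its left, which is impossible.

Hence $Y=g(z-z_*)\sqrt{1-2\delta/z}$ with $0<2\delta\le z_*$. The conditions $m_0=m_1=1$ read
$$g\delta(z_*-\delta/2)=2,\qquad g\delta^2(z_*-\delta)=4.$$
They give the stated $g$ and $z_*$, and $2\delta\le z_*$ means $\delta\le3$. ∎

Given $R$, let $f$ be smooth, equal to $gx^2/2$ on $[0,R]$, and eventually constant. The **cut-off process** is the Langevin diffusion for $\tilde\pi\propto e^{N\sum_if(x_i)}d\psi$. It agrees with (1) up to time $\tau_R$.

**Lemma 2.** *If the initial law has relative entropy $O(N^2)$ with respect to the Haar measure, then for each $k$ and $R$,*
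$$\frac1T\int_0^T\mathbb E\big[S_k(\mu_t^N)^2;\ \tau_R>t\big]\,dt\le C\,(T^{-1/2}+N^{-2}).$$

*Proof.* Work with the cut-off process, and let $\varrho_t$ be its density with respect to $\tilde\pi$. The entropy production $I_t=\mathbb E\,\mathsf Q(\ln\varrho_t,\ln\varrho_t)$ satisfies $\int_0^\infty I_t\,dt\le CN^2$.

Let $\phi=N^{-1}\sum_ip(x_i)$, with $p$ smooth, compactly supported and equal to $x^k$ on $[0,R]$. Put $\chi=\mathcal L\phi$. Both functions are bounded and have $\mathsf Q=O(N^{-2})$. Integration by parts gives
$$\mathbb E\chi^2=-\mathbb E\,\mathsf Q(\chi,\phi)-\mathbb E\,\chi\,\mathsf Q(\ln\varrho_t,\phi)\le CN^{-2}+CN^{-1}\sqrt{I_t}.$$
Average over $t$ and use (3). ∎

### 1.3 Evaporation of the largest eigenvalue

**Lemma 3.** *For large $N$, starting from any state with $x_1\ge R$, we have $\mathbb P(\tau>K\sqrt N)\le C/R+C/K$.*

*Proof.* Let $\phi=x_1-u/2$, which lies in $[x_1/2,x_1]$. Put $y=x_1-u$ and $A=N^{-1}\sum_jx_j^2(x_1-x_j)$. By Cauchy–Schwarz, $H_1A\ge2(1-\lambda_1)^2$. Hence (2) and (3) give
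$$\mathcal L\phi\ge x_1H_1+gA+gy^2-y-2\ \ge\ 2\sqrt{2gx_1}\,(1-\lambda_1)-2-\frac1{4g}.$$
Also $\mathsf Q(\phi,\phi)\le C\phi/N$. For a suitable constant $R_0$, we therefore have $\mathcal L(1/\phi)\le0$ and $\mathcal L\sqrt\phi\ge1/C$ in the region $R_0\le x_1\le\ell N$.

The first inequality bounds the probability of leaving this region through $R_0$ by $C/R$. The second bounds the mean exit time by $C\sqrt N$. ∎

## 2. Negative temperatures: lifetime of the metastable branch

In this section we keep $\beta$ fixed and prove the following result for the dynamics (1). We treat $\beta<\beta_g$ first. For $\beta>\beta_g$ we follow the system through three stages: confinement, relaxation and escape.

**Theorem 1.**

**(a)** *Let $\beta_g<\beta<0$ and let the initial state be Haar-random. Then $N^{-1}\ln\tau\to\Phi$ in probability, with $\Phi$ given by (4). For every $\varepsilon>0$ there is a $T$ such that, for large $N$ and with probability at least $1-\varepsilon$,*
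$$d(\mu_t^N,\rho_\beta)<\varepsilon\qquad\text{for all }t\in[T,e^{N(\Phi-\varepsilon)}].$$

**(b)** *Let $\beta<\beta_g$ and let the initial law have relative entropy $O(N^2)$ with respect to the Haar measure. Then, in probability, $\tau_R=O(1)$ for every fixed $R$, and $\tau=O(\sqrt N)$.*

### 2.1 $\beta<\beta_g$: towards separable states

By Lemma 1 and compactness, some finite sum $\sum_{k\le K}S_k^2$ is bounded away from zero on the measures on $[0,R]$ with mean one. Lemma 2 then gives $\mathbb P(\tau_R>T)\le C(T^{-1/2}+N^{-2})$. Together with Lemma 3, this proves (b).

The arcsine densities of [3,4] have finite logarithmic energy. Part (b) therefore applies to the Haar measure conditioned on any fixed neighborhood of one of them.

### 2.2 $\beta_g\le\beta<0$: confinement of the spectrum

**Proposition 4.** *Let $\beta_g\le\beta<0$ and let the initial state be Haar-random. There are deterministic measures $\mu_t$, supported in $[0,6]$, such that $\mu_t^N\to\mu_t$ and $x_1(t)\to\max\operatorname{supp}\mu_t$. The convergence is in probability, uniformly on bounded time intervals.*

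*Proof.* **The limit.** In (1), replace $N^{-1/2}B$ by a circular Brownian motion and $X_0$ by a free circular element, and drop $M$ and $1/2N^2$. The drift is locally Lipschitz in operator norm, so there is a unique solution until its norm diverges.

On a compact interval before that time, Gronwall's lemma shows that both equations are approximated in operator norm by their Euler schemes. For (1) this holds with probability tending to one. Indeed, the noise increments have norm $O(\sqrt{\Delta t})$, and $\int X\,dM$ has Hilbert–Schmidt norm $O(N^{-1/2})$.

The Euler iterates are polynomials, with convergent coefficients, in finitely many independent Gaussian matrices. The moments and norms of such polynomials converge to their free counterparts [13]. This gives the convergence, and the limit obeys $\dot m_k=kS_k$. It remains to prove $m_k\le6^k$, which also excludes divergence.

**Irreducible vertices.** Let $\mathsf G(s)=\sum_km_ks^{-2k-1}$ and $r=s-1/\mathsf G=s^{-1}+O(s^{-3})$. Define $\Gamma(w)=\sum_{n\ge1}\Gamma_nw^n$ by
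$$\mathsf G=r\,\big(1-\Gamma(r^2)\big).$$
Then $\Gamma_1=u-2$, and $\Gamma=0$ at $t=0$. The inverse function theorem gives $|\Gamma_n|\le A^n$ on compact time intervals. The relations $r=\mathsf G+r\Gamma(r^2)$ and $s\mathsf G=1+r\mathsf G$ show that each $m_k$ is a polynomial in the $\Gamma_n$ with nonnegative coefficients.

The moment equations read $\partial_t\mathsf G=-\frac12\partial_s\mathcal H$, where
$$\mathcal H=\sum_{k\ge1}S_ks^{-2k}=\mathsf G^2-(1+gu)r\mathsf G+g\big(r^3\mathsf G+2r^2+r/\mathsf G-1\big).$$
Since $\mathsf G\,ds=\mathsf G\,dr-d\ln\mathsf G$, the form $\mathsf G\,dr-\frac12\mathcal H\,dt$ is closed. Thus $\partial_t\Gamma=\partial_w\mathcal H$, that is,
$$\dot\Gamma_n=(n+1)(P_n-\Gamma_n),\qquad P_n=[w^n]\Big\{\Gamma(\Gamma-gw)+g\Big(w+(2+\Gamma_1)\Gamma+\frac{\Gamma}{w(1-\Gamma)}\Big)\Big\}.\tag{5}$$

**The critical vertices.** The vertices of $\rho_\beta$ solve $\Gamma_n=P_n$. Writing $\Gamma=gw+\Lambda$ turns this into a recursion in powers of $g$ with nonnegative coefficients. So their Taylor coefficients in $g$ are nonnegative.

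These vertices are polynomials in $\delta=2/(1-p)$, where $p=g/(1-p)^2$. The series of $p$ has nonnegative coefficients and sums to $1/3$ at $g_c=4/27$. Hence the vertices $\Gamma_n^*$ at $g_c$ are nonnegative.

We have $\Gamma_1^*=1/4$, and $P_1=g(1+2\Gamma_1+2\Gamma_1^2+\Gamma_2)$ gives $\Gamma_2^*=1/16$. For $n\ge3$, put $Q_n=[w^n]\Gamma^{*2}$, so that $Q_n\ge\frac12\Gamma^*_{n-1}$. Stationarity gives
$$\Gamma_n^*\ge Q_n-g_c\Gamma^*_{n-1}+\tfrac13\Gamma_n^*\ge\tfrac{19}{27}Q_n+\tfrac13\Gamma_n^*.$$
Therefore
$$[w^n]\Gamma^{*2}\le\Gamma_n^*\qquad\text{for all }n.\tag{6}$$

**An invariant box.** Consider the box $0\le\Gamma_1\le1/4$, $|\Gamma_n|\le\Gamma_n^*$. We claim that $(P_n)$ maps it into itself for $0\le g\le g_c$. As $P_n$ is affine in $g$, only the two endpoints need checking.

For $g=0$ this is (6). For $g=g_c$ we have $P_1\ge0$ on the box. The only terms with negative coefficients occur in $\Gamma_1(\Gamma_1-g_c)$ for $n=2$, and in $(2\Gamma_1-g_c)\Gamma_{n-1}$ for $n\ge3$. Both expressions are nonnegative at $\Gamma^*$ and attain their largest modulus on the box there. So $|P_n|\le P_n(\Gamma^*)=\Gamma_n^*$.

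Let $d_n$ be the distance of $\Gamma_n$ from its interval. Comparing $P_n(\Gamma)$ with its value at the nearest point of the box shows that the $d_n$ satisfy the hypotheses of Lemma A.1. Hence they vanish, and $m_k\le m_k(\rho_{\beta_g})\le6^k$. ∎

### 2.3 Relaxation to the Wishart distribution

For the rest of Sec. 2 let $\beta_g<\beta<0$. Choose $z_*<z_1<z_2$ with $W>0$ on $(a,z_2]$. Take the cut-off at $R=z_1$, with $f\le gx^2/2$ and $f$ constant beyond $z_2$. We claim that the cut-off process satisfies, for every $\varepsilon>0$,
$$\lim_{T\to\infty}\limsup_{N\to\infty}\ \mathbb P\big(d(\mu_t^N,\rho_\beta)>\varepsilon\text{ for some }t\in[T,e^{2N\Phi}]\big)=0.\tag{7}$$

**The stationary process.** Consider the Coulomb gas on $[0,\infty)$ with potential $c_\beta x-f(x)$ and no trace constraint. By the choice of $f$, its equilibrium measure is $\rho_\beta$. The large deviation principle [14] gives probability at most $e^{-N^2/C}$ to a fixed deviation from $\rho_\beta$. By Lemma A.3 the largest particle is bounded in probability, so $m_1\to1$.

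On the shell $|m_1-1|<\eta$, normalizing the trace changes $N\sum_if(x_i)$ by $O(\eta N^2)$. Taking $\eta$ small transfers the deviation bound to $\tilde\pi$.

Smooth compactly supported linear statistics have bounded drift and $\mathsf Q=O(N^{-2})$. We may therefore take a union bound over times spaced by $1/N$. The event in (7) then has probability at most $e^{-N^2/C}$ for the stationary process, with $C$ independent of $T$.

**The Haar initial state.** By Lemmas 1 and 2 and Proposition 4, $\mu_{t_n}\to\rho_\beta$ along some sequence $t_n\to\infty$. Let $\nu_t$ be the law of the cut-off process. Both $\nu_t$ and $\tilde\pi$ are invariant under local unitaries. Coupling their Schmidt bases gives
$$\lim_n\limsup_N\mathsf W_2(\nu_{t_n},\tilde\pi)=0,$$
where $\mathsf W_2$ is the Wasserstein distance on the unit sphere.

The Hessian of $\ln\tilde\pi$ is $O(N^2)$. The entropy–cost inequality under a lower curvature bound [15] therefore gives
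$$\mathrm{Ent}(\nu_{t+1}\,|\,\tilde\pi)\le CN^2\,\mathsf W_2(\nu_t,\tilde\pi)^2.$$
This is also the relative entropy of the path after time $t+1$. Now (7) follows from the inequality $\mathbb P(\mathcal A)\le(\mathrm{Ent}+\ln2)/\ln(1/\mathbb P_{\tilde\pi}(\mathcal A))$. In particular, $\mu_t\to\rho_\beta$ as $t\to\infty$.

**The edge.** We also need
$$\limsup_{t\to\infty}\ \max\operatorname{supp}\mu_t\le a.\tag{8}$$
Take $a<z_-<6<z_+<z_*$ and let $\sigma=\min_{[z_-,z_+]}W'>0$. For $t\ge t_0$ put
$$z(t)=\max\big(z_-,\,z_+e^{-\sigma(t-t_0)/2}\big),\qquad v_k=\frac{\eta\,z(t)^k}{(k+1)^2},\qquad\bar m_k=m_k(\rho_\beta)+v_k.$$
In $S_k$, regard $c_t=1+gu(t)$ as a given function, which tends to $c_\beta$. Then $S_k$ is nondecreasing in each $m_j$ with $j\ne k$. By dominated convergence,
$$S_k(\bar m)=v_k\big[-W'(z)+O(\eta)+O(|c_t-c_\beta|)+o_{k\to\infty}(1)\big].$$

Choose $\eta$ small, then $K$ large, then $t_0$ large. For $k>K$ we get $\dot{\bar m}_k\ge kS_k(\bar m)$ and $m_k(t_0)\le6^k\le\bar m_k(t_0)$. For $k\le K$ we have $m_k\le\bar m_k$ at all $t\ge t_0$, by convergence. Lemma A.1, applied to $(m_k-\bar m_k)_+$, gives $m_k\le\bar m_k$ for all $k$. Letting $z_-\downarrow a$ proves (8).

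### 2.4 Escape over the barrier

**Lower bound.** The singular values $s_i=\sqrt{x_i}$ have martingale parts $(2N)^{-1/2}dB_i-s_i\,dM$, with independent real Brownian motions $B_i$. Let $dZ=dM-Z\,dt$ with $Z_T=0$. Its variance is $O(N^{-2})$, so $|Z|\le\varepsilon$ up to time $e^{2N\Phi}$ with probability tending to one.

In the clock $\int e^{2Z}dt$, the variables $\tilde s_i=e^Zs_i$ satisfy
$$d\tilde s_i=(2N)^{-1/2}d\tilde B_i+\big[D_i(\tilde s)+b(\tilde s_i)+O(\varepsilon)\big]dt.$$
Here $D_i$ is the repulsion of Lemma A.2, $b(s)=-\frac12sV_1'(s^2)$, and $V_1'(x)=c_\beta-g\min(x,z_*)$. This holds as long as $x_1\le z_*$ and $|u-u(\rho_\beta)|\le\varepsilon$.

Fix a small $\eta>0$. Let $\bar s$ be the stationary process with the same noise and with drift $D_i+b+\eta$. Its squares form the Coulomb gas with potential $V_1-4\eta\sqrt x$. By Lemma A.2 and ergodicity, it stochastically dominates the gas with $\eta=0$, whose empirical measure tends to $\rho_\beta$.

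The quantile function of $\rho_\beta$ is continuous. By (7), (8) and Proposition 4, we therefore have $\max_i(\tilde s_i-\bar s_i)<\varepsilon$ at a large time $T$. If $\varepsilon\ll\eta$, Lemma A.2 shows that this maximum has negative derivative whenever it equals $\varepsilon$. So it stays below $\varepsilon$.

Lemma A.3 with $\rho=\rho_\beta$ gives $\mathbb P(\bar s_1^2\ge z_*-\eta)\le e^{-N(\Phi-C\eta)}$. Apply this at times spaced by $1/N$, and use Lemma A.4 between them. With probability tending to one, $\bar s_1^2<z_*-\eta/2$ up to time $e^{N(\Phi-2C\eta)}$.

Together with (7), this gives $\tau_{z_*}\ge e^{N(\Phi-o(1))}$ in probability. It also gives the second assertion of (a).

**Upper bound.** Set $W'=0$ on $[0,a]$. Suppose that $x_1$ is bounded and $\mu^N$ is close enough to $\rho_\beta$. Then $x_1\ge a-\eta$, and truncating the positive terms of $H_1$ gives
$$\mathcal Lx_1\ge-x_1\big(W'(x_1)+\eta\big).\tag{9}$$

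Take a smooth $J$ with $J(0)=0$ and $W'_++2\eta\le J'\le W'_++3\eta$. Wherever (9) holds and $x_1\le z_1$,
$$\mathcal Le^{NJ(x_1)}\ge e^{NJ(x_1)}\,x_1\,(2N\eta^2-C)\ge1.$$
By Dynkin's formula, the mean time after $T$ until one of these two conditions fails is at most $e^{N(\Phi+3\eta z_1)}$. With (7), this gives $\tau_{z_1}\le e^{N(\Phi+o(1))}$ in probability.

At time $\tau_{z_1}$ we have $\mu^N\to\rho_\beta$, by (7). Fix $R>z_1$. Until $\tau_R$, the moments follow (3) with vanishing noise. By Lemma A.1, the only solution of $\dot m_k=kS_k$ that starts at $\rho_\beta$ and is supported in $[0,R]$ is constant. So (9) persists for any bounded time, or until $\tau_R$.

Since $W'<0$ beyond $z_*$, it follows that $\tau_R-\tau_{z_1}=O(1)$. Lemma 3, with $R$ arbitrarily large, completes the proof of Theorem 1. ∎

## 3. The gravity point: distribution of the lifetime

In this section we resolve the region where the barrier $N\Phi$ is of order one. We first express the survival probability through two spectra of one differential operator. We then take the limit of each spectrum.

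### 3.1 The model with relaxed trace

The gravity model is obtained in [3,4] by dropping the trace constraint. The corresponding dynamics is
$$dX=N^{-1/2}dB+\tfrac12(gXX^\dagger-c)X\,dt,\qquad X_0=0,\tag{10}$$
with $c$ constant. We put $V(x)=cx-gx^2/2$ and keep the notation $x_i$ and $\tau_R$. Now $\tau_\infty$ is the blow-up time.

The normalized state $X/\|X\|_2$ is Haar distributed at $t=0^+$. It follows the dynamics of Sec. 1 with clock $dt/m_1$ and inverse temperature $-gm_1^2/2$.

The gravity point is $(c,g)=(4/3,4/27)$. We let $(c,g)$ tend to it in such a way that
$$\kappa_N=\frac{27}{h^2}\Big(\frac{12g}{c^2}-1\Big)\to\kappa\in\mathbb R,\qquad h=\Big(\frac{24}{g^2N^2}\Big)^{1/5}.\tag{11}$$
Along the tangent $c=\frac89-6\beta$ to the curve $c_\beta$, this means $\beta_g-\beta=(\frac2{243}\kappa+o(1))h^2$. The unit of time will be $1/\omega=Nh^2/6$, which is of order $N^{1/5}$.

The limit involves two spectra of the equation
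$$-\Psi''+(y^3+\kappa y)\Psi=e\Psi.\tag{12}$$

*The self-adjoint spectrum.* Let $\zeta(y)=\frac25|y|^{5/2}+\kappa|y|^{1/2}$. For real $e$, let $\Psi_+$ be the solution decaying at $+\infty$. By Liouville–Green asymptotics and Sturm comparison [16], its $n$-th zero from the right satisfies $\zeta(y_n)=n\pi-\vartheta(e)+o(1)$, where $\vartheta$ is an increasing homeomorphism of $\mathbb R$. Define $\mathsf a_j$, $j\in\mathbb Z$, by $\vartheta(\mathsf a_j)=(j-\frac14)\pi$.

*The PT-symmetric spectrum.* Let $-\mathsf b_k$ be the eigenvalues, with algebraic multiplicity, of $-\partial_\xi^2+i\xi^3-i\kappa\xi$ on $L^2(\mathbb R)$ [17]. They arise from (12) on the line $y=i\xi$.

With $z_0=1+i$, put
$$\mathcal R(z)=\prod_{j\le0}\frac{z-\mathsf a_j}{z_0-\mathsf a_j}\ \prod_{j\ge1}\frac{z_0-\mathsf a_j}{z-\mathsf a_j}\ \prod_k\frac{z_0-\mathsf b_k}{z-\mathsf b_k},$$
$$\Theta_\kappa(T)=\sum_{n\ge0}\frac1{n!^2}\int\det\Big[\frac1{z_i-w_j}\Big]_{i,j\le n}^2\ \prod_{l=1}^n\frac{\mathcal R(z_l)}{\mathcal R(w_l)}\,e^{-T(z_l-w_l)}\frac{dz_l\,dw_l}{(2\pi i)^2}.\tag{13}$$
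The $z$-contour encloses the $\mathsf a_j$ with $j\ge1$ and no $\mathsf b_k$. The $w$-contour encloses the $\mathsf a_j$ with $j\le0$. Both are positively oriented and eventually run along $\mathrm{Im}=\pm1$. A vertical line separates them.

**Theorem 2.** *For the process (10), under (11), for every $R\in(6,\infty]$ and $T>0$,*
$$\mathbb P(\omega\tau_R>T)\longrightarrow F_\kappa(T)=C_\kappa\,e^{-\mathcal E_\kappa T}\,\Theta_\kappa(T).$$
*The constants $C_\kappa$ and $\mathcal E_\kappa$ are uniquely determined by $F_\kappa(T)=1-o(T)$ as $T\downarrow0$. Both are positive, and $\Theta_\kappa(T)\to1$ as $T\to\infty$. In particular, the limit is a probability law on $(0,\infty)$ that does not depend on $R$.*

Multiplying $x$ and $t$ by $9g/c\to1$ reduces the proof to the case $c=9g$, for which $4/g=27+\kappa_Nh^2$. We therefore allow thresholds $R_N\to R$.

It is enough to treat finite $R$. Indeed, $\sqrt{x_1}$ dominates a one-dimensional diffusion with drift $\frac12s(gs^2-c)$ and vanishing noise. Started from $s^2=10$, this diffusion explodes in bounded time with probability tending to one.

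### 3.2 Exact survival probability

The eigenvalue generator of (10) is (2), with $c$ in place of $1+gu$ and without the last term. Let $\Delta(x)$ be the Vandermonde determinant. We have $\sum_i\partial_ix_i\partial_i\Delta=0$ and $\sum_ix_i^2\partial_i\Delta=(N-1)\sum_ix_i\,\Delta$. Hence
$$\Delta\,\mathcal L\,\Delta^{-1}=c\binom N2-\sum_i\mathsf h_i,\qquad\mathsf h=-\frac1N\partial x\partial+x(c-gx)\partial+g(N-1)x.\tag{14}$$
This is the fermionic reduction of [8], in a form adapted to complex matrices.

The operator $\mathsf h$ has two spectra. On $L^2([0,R],e^{-NV})$, regular at $0$ and with a Dirichlet condition at $R$, it has eigenvalues $0<E_1<E_2<\cdots$. If $\varphi(x;E)$ solves $\mathsf h\varphi=E\varphi$ with $\varphi(0)=1$, then
$$\mathcal D(E):=\varphi(R;E)\propto\prod_n(1-E/E_n).$$
On the other hand,
$$\mathsf hx^k=-\frac{k^2}Nx^{k-1}+ckx^k+g(N-1-k)x^{k+1}.$$
So $\mathsf h$ is quasi-exactly solvable [18]: it preserves the space $\mathcal P$ of polynomials of degree less than $N$. Let $e_1,\dots,e_N\in\mathbb C$ be its eigenvalues there, and put $P(E)=\prod_k(E-e_k)$.

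For each $N$, the two spectra are disjoint for all but finitely many $R$. We may avoid these values, since $\tau_R$ is monotone in $R$.

**Proposition 5.** *If the two spectra are disjoint, then, up to a factor independent of $t$,*
$$\mathbb P(\tau_R>t)\propto e^{t\sum_ke_k}\sum_{n_1<\dots<n_N}\Delta(E_{n_1},\dots,E_{n_N})^2\prod_{i=1}^N\frac{e^{-tE_{n_i}}}{P(E_{n_i})\,\mathcal D'(E_{n_i})}.$$

*Proof.* Note that $\sum_ke_k=c\binom N2$. By (14), the eigenvalue process is the Doob transform by $\Delta$ of $N$ independent particles with generator $-\mathsf h$, killed on collision. The Karlin–McGregor formula [19] and Andréief's identity give
$$\mathbb P_x(\tau_R>t)=e^{t\sum_ke_k}\,\frac{\det[(e^{-t\mathsf h}p_k)(x_i)]}{\Delta(x)},\qquad p_k(x)=x^{k},\quad0\le k<N.$$

Let $x\to0$, expand in $\varphi_n=\varphi(\cdot\,;E_n)$, and apply the Cauchy–Binet formula. The $j$-th Taylor coefficient of $\varphi$ is a polynomial of degree exactly $j$ in $E$. This produces one Vandermonde factor.

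For $p\in\mathcal P$, Green's identity gives
$$\langle\varphi_n,(\mathsf h-E_n)p\rangle\propto\varphi_n'(R)\,p(R),\qquad\|\varphi_n\|^2\propto\varphi_n'(R)\,\mathcal D'(E_n),$$
with constants independent of $n$ and $p$. Invert $\mathsf h-E_n$ on $\mathcal P$ by Cramer's rule. We obtain
$$\frac{\langle\varphi_n,p_k\rangle}{\|\varphi_n\|^2}=\frac{q_k(E_n)}{P(E_n)\,\mathcal D'(E_n)},$$
with polynomials $q_k$ of degree less than $N$. Their determinant produces the second Vandermonde factor. ∎

Put $x=6+hy$ and $\eta=h/6$. A direct computation gives the exact identity
$$e^{-NV/2}\,\mathsf h\,e^{NV/2}=E_*+\omega\big[-\partial_y(1+\eta y)\partial_y+y^3+\kappa_Ny\big],\tag{15}$$
where $E_*=\frac14Ng^2(216+6\kappa_Nh^2)-\frac c2\sim8gN$. Write
$$E_{N+j}=E_*+\omega\,\mathsf a_j^N,\qquad e_k=E_*+\omega\,\mathsf b_k^N.$$

### 3.3 The self-adjoint spectrum

**Lemma 6.** *For each $j$, $\mathsf a_j^N\to\mathsf a_j$. Moreover, $\#\{j:|\mathsf a_j^N|\le L\}\le CL^{5/6}$ for all $L\ge1$.*

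*Proof.* Let $Y$ be large, and put $q=|y^3+\kappa_Ny|$ on $-1/\eta\le y\le-Y$. Make the Liouville transformation
$$S(y)=\int_{-1/\eta}^y\sqrt{\frac q{1+\eta y'}}\,dy',\qquad\mathsf m=[(1+\eta y)q]^{1/4},\qquad\Omega=\mathsf m\Psi.$$
The eigenvalue equation becomes $\Omega_{SS}+\Omega=(\mathsf m_{SS}/\mathsf m-e/q)\,\Omega$.

We have $\mathsf m_{SS}/\mathsf m=-1/4S^2+O(N^{-2})$ for $x\le3$, and $\mathsf m_{SS}/\mathsf m=O(|y|^{-5})$ for $x\ge3$. So the equation differs from Bessel's by a potential whose $L^1(dS)$ norm is $O(Y^{-1/2})$, uniformly for bounded complex $e$. By the Volterra equation, the regular solution can be normalized so that
$$\Omega=\sqrt{\pi S/2}\,J_0(S)+O(Y^{-1/2}),$$
and likewise for its derivative when $S\ge1$. For real $e$, its $n'$-th zero from the left therefore has $S+\pi/4=n'\pi+O(Y^{-1/2}+1/n')$.

The total phase is fixed by an exact integral:
$$\int_{-1/\eta}^0\frac{|y|^{3/2}+\frac12\kappa_N|y|^{-1/2}}{\sqrt{1+\eta y}}\,dy=\frac{\pi Ng}4(27+\kappa_Nh^2)=\pi N.$$
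Hence $S(y)=\pi N-\zeta(y)+O(|y|^{-3/2})+o_N(1)$. Let $N\to\infty$ and then $Y\to\infty$. Up to sign, the regular solution converges to the solution of (12) with
$$\Psi_-(y)=|y|^{-3/4}\big[\cos(\zeta(y)+\pi/4)+o(1)\big],\qquad y\to-\infty.$$
The convergence is locally uniform for $(y,e)\in\mathbb C^2$, because the Cauchy data converge.

The potential is positive for large $y$, so the solution vanishing at $x=R$ converges, after normalization, to $\Psi_+$. The Wronskian of $\Psi_-$ and $\Psi_+$ vanishes exactly at the $\mathsf a_j$, and Hurwitz's theorem gives convergence of the eigenvalues.

To identify the labels, take a zero of the eigenfunction near $-Y$. Suppose it is the $n'$-th from the left and the $n$-th interior zero from the right. Adding the two phase relations gives $n+n'=N+j$, and $n+n'$ is the index of the eigenvalue.

For the counting bound, we count the zeros of the regular solution at $e=\pm L$. Take $Y=KL^{1/3}$ with $K$ large, and suppose first that $Y\le1/2\eta$.

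- On $y\le-Y$, the same transformation with $q+e$ in place of $q$ counts the zeros within $O(1)$. The two counts differ by $O(LY^{-1/2})$.
- On $[-Y,Y]$ there are $O(Y^{5/2})$ zeros.
- Beyond $Y$ there is at most one zero.

If instead $Y>1/2\eta$, Sturm comparison with a constant potential bounds the total number of zeros by $C\sqrt L/\eta$. All these bounds are $O(L^{5/6})$. ∎

### 3.4 The polynomial spectrum

**Lemma 7.** *We have $\mathrm{Re}\,\mathsf b_k^N\le0$, and $\sum_k(1+|\mathsf b_k^N|)^{-p}\le C_p$ for $p>5/6$. On bounded sets, the $\mathsf b_k^N$ converge to the $\mathsf b_k$, with multiplicities. No $\mathsf b_k$ equals an $\mathsf a_j$.*

*Proof.* **An operator on the vertical line.** On $y=i\xi$, the bracket in (15) is $-\mathsf T_N$, where
$$\mathsf T_N=-\partial_\xi(1+i\eta\xi)\partial_\xi+i\xi^3-i\kappa_N\xi.$$
The weight $e^{-NV/2}$ has Gaussian decay on this line. So $e^{-NV/2}\mathcal P$ is an invariant subspace of $\mathsf T_N$ in $L^2(\mathbb R)$. The identity $\mathrm{Re}\langle\Psi,\mathsf T_N\Psi\rangle=\|\Psi'\|^2$ gives the first claim.

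As in [20], test the form against $(1+i\tanh\xi)\Psi$. For a large fixed $\lambda$,
$$\mathrm{Re}\big\langle(1+i\tanh\xi)\Psi,(\mathsf T_N+\lambda)\Psi\big\rangle\ge\frac1C\int(1+\eta|\xi|)|\Psi'|^2+(1+|\xi|^3)|\Psi|^2.$$
Let $\mathsf A=-\partial^2+|\xi|^3+1$, whose eigenvalues grow like $j^{6/5}$. By the Lax–Milgram lemma,
$$(\mathsf T_N+\lambda)^{-1}=\mathsf A^{-1/2}\,\mathsf B_N\,\mathsf A^{-1/2},\qquad\|\mathsf B_N\|\le C.$$

Weak limits of solutions solve the limiting equation, so $\mathsf B_N$ converges weakly. The resolvents then converge in norm, and the eigenvalues of $\mathsf T_N$ converge to the $-\mathsf b_k$. The singular values of the resolvents are $O(j^{-6/5})$, and Weyl's inequality gives the summability.

**Bounded eigenvalues are polynomial.** Consider an eigenvalue $-e$ of $\mathsf T_N$ with $e=O(1)$, so that $E=E_*+\omega e\sim8gN$. Suppose that its root space is not contained in $e^{-NV/2}\mathcal P$.

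The operator $\mathsf T_N$ and its Riesz projections are symmetric for the bilinear form $\int\Psi_1\Psi_2$. The root vectors annihilating $e^{-NV/2}\mathcal P$ then form a nonzero invariant subspace, which contains an eigenfunction $\Psi$. Put
$$v(s)=e^{-s}\int_{6+i\mathbb R}\Psi\,e^{sx-NV(x)/2}\,dx.$$
This function is entire and not identically zero. It vanishes at $s=0$ and tends to zero as $s\to-\infty$.

Moving $\mathsf h$ onto $e^{sx}$ gives, with a real coefficient $\alpha(s)$,
$$Ev=-gs\,v''+\alpha v'+\Big[g(N-1)+s\Big(c-g-\frac1N\Big)-\frac{s^2}N\Big]v.$$
Multiply by $\bar v$ and take real parts at a maximum of $|v|$ on $s<0$. This gives $\mathrm{Re}\,E\le gN$, a contradiction. So the bounded eigenvalues of $-\mathsf T_N$ are exactly the bounded $\mathsf b_k^N$, with multiplicities.

**Disjointness.** Polynomial eigenfunctions are regular at $x=0$. By the proof of Lemma 6, the limiting eigenfunction at $\mathsf b_k$ is therefore a multiple of $\Psi_-$.

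If $\mathsf b_k=\mathsf a_j$, this solution decays along both $\arg y=0$ and $\arg y=\pi/2$. These rays lie in adjacent Stokes sectors, and no nonzero solution decays in two adjacent sectors [16]. ∎

### 3.5 The double scaling limit

**Convergence of the series.** In Proposition 5, factor out the term $\{1,\dots,N\}$. Any other term replaces $n$ levels with $j\le0$ by $n$ levels with $j\ge1$. By Cauchy's determinant identity, its relative weight is the corresponding residue in (13), formed with $\mathsf a_j^N$ and $\mathsf b_k^N$. Thus
$$F_N(T):=\mathbb P(\omega\tau_R>T)=C_N\,e^{-\mathcal E_NT}\,\Theta_N(T),\qquad\mathcal E_N=\frac1\omega\sum_{k=1}^N(E_k-e_k).\tag{16}$$

By Lemmas 6 and 7, the same contours serve for all large $N$, and $\mathcal R_N\to\mathcal R$ locally uniformly as meromorphic functions.

Fix $5/6<p<p'<1$. In $\mathcal R_N(z)$, the $O(|z|^p)$ factors with a zero or pole of modulus $O(|z|)$ each contribute at most $C\ln(2+|z|)$ to the logarithm on the $z$-contour. The others contribute $O(|z|^p)$ in total. The same holds for $1/\mathcal R_N$ on the $w$-contour. Hence, uniformly in $N$,
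$$|\mathcal R_N(z)|\le Ce^{C|z|^{p'}},\qquad|\mathcal R_N(w)|^{-1}\le Ce^{C|w|^{p'}}.$$

By Hadamard's inequality, the $n$-th term of (13) is at most $C_T^n\,n^n/n!^2$. Dominated convergence gives $\Theta_N\to\Theta_\kappa$, and the limit is analytic for $T>0$. Extracting the residues at $\mathsf a_0$ and $\mathsf a_1$ gives
$$\Theta_\kappa(T)=1+(\gamma+o(1))\,e^{-T(\mathsf a_1-\mathsf a_0)}\quad(T\to\infty),\qquad\gamma=\frac{\mathrm{Res}_{\mathsf a_1}\mathcal R}{\mathcal R'(\mathsf a_0)(\mathsf a_1-\mathsf a_0)^2}.\tag{17}$$

We claim that $\gamma<0$. It is nonzero by Lemma 7. A polynomial eigenfunction has fewer than $N$ zeros, so every real $e_k$ lies below $E_N$ by Sturm's theorem. Up to a constant factor, $\mathcal R_N$ is thus positive between its zero $\mathsf a_0^N$ and its pole $\mathsf a_1^N$. This makes the coefficient negative at finite $N$, and the claim follows.

**Short times.** Let $\mathcal Z_j$ be the partition function of the Coulomb gas with potential $V$ on $[0,6+jh]$. Let $K$ be the function of Lemma A.3 for the interval $[0,6+h]$. The Gram determinant formula and the inequality $\det(1+\mathsf M)\le e^{\mathrm{Tr}\,\mathsf M}$ give
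$$\frac{\mathcal Z_2}{\mathcal Z_1}\le\exp\int_{6+h}^{6+2h}K(z)\,dz.$$

Apply Lemma A.3 with $a=6$ and
$$\rho=\frac g{g_c}\,\rho_{\beta_g}+\Big(1-\frac g{g_c}\Big)\frac{dx}{\pi\sqrt{x(6-x)}}.$$
Since $c=9g$, the function $U$ is constant on $[0,6]$. Since $1-g/g_c=O(h^2)$, it varies by $O(h^{5/2})=O(1/N)$ on $[6,6+2h]$. So $K\le C/h$ in the integral, and $\mathcal Z_2/\mathcal Z_1\le C$.

By Lemma A.2, the process started from $0$ lies below the one started from the gas on $[0,6+h]$. Lemma A.4 bounds the probability that the latter reaches $6+2h$. We obtain, uniformly in $N$,
$$1-F_N(T)\le Ce^{-1/(CT)}.\tag{18}$$

**Conclusion.** Choose two small times at which $\Theta_\kappa\ne0$. At these times, (16) and (18) show that $\ln|C_N|$ and $\mathcal E_N$ are bounded.

Every subsequential limit of $F_N$ thus has the form $C'e^{-\mathcal E'T}\Theta_\kappa(T)$, and equals $1-o(T)$ by (18). The ratio of two such limits is a constant times an exponential, and it equals $1+o(T)$. So the limit is unique.

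Finally, $F_\kappa$ is nonnegative and nonincreasing, while by (17) $\Theta_\kappa$ tends to $1$ from below. This forces $C_\kappa>0$ and $\mathcal E_\kappa>0$, and proves Theorem 2. ∎

## Conclusions and outlook

For the Langevin dynamics at fixed trace, the gravity point is the spinodal of the entangled phase. Above it, a typical state falls into the Wishart branch and survives for a time $e^{N\Phi+o(N)}$. Below it, no compactly supported spectrum is stationary, and the arcsine continuation is not metastable.

With the trace constraint relaxed, the double scaling limit of the gravity model defines a probability distribution, that of the lifetime. Its decay rate $\mathcal E_\kappa$ is the limit of the rescaled difference (16) between a self-adjoint spectrum and a polynomial one.

We have not proved the critical law $F_\kappa$ for the fixed-trace dynamics (1), although we expect it to hold there. Our comparison argument would require control of the purity $u$ to accuracy $o(N^{-4/5})$. The prefactor of $e^{N\Phi}$ in Theorem 1 also remains to be determined.

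## Appendix. Four tools

**Lemma A.1** (an Ovsyannikov-type uniqueness argument). *Let $d_n\ge0$, $n\ge1$, be Lipschitz functions on $[0,T]$. Suppose that $d_n(0)=0$, $d_n\le A^n$, and $\dot d_n\le n\sum_{j\le n+1}A^{n+2-j}d_j$ almost everywhere. Then all $d_n$ vanish.*

*Proof.* The functions $\bar d_n=\max_{j\le n}(2A)^{-j}d_j$ are at most $1$ and satisfy $\bar d_n(t)\le4A^2n\int_0^t\bar d_{n+1}$. After $k$ iterations,
$$\bar d_n\le(4A^2t)^k\binom{n+k-1}k,$$
which tends to zero if $4A^2t<1$. Repeat on successive intervals. ∎

**Lemma A.2** (the standard comparison for Dyson-type equations). *For $s_1>\dots>s_N>0$, let*
$$D_i(s)=\frac1{4Ns_i}+\frac1{2N}\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big).$$
*If $i$ maximizes $s_i-\bar s_i$ and the maximum $\varepsilon$ is nonnegative, then $D_i(s)\le D_i(\bar s)$. Consequently, solutions with the same additive noise and ordered, locally Lipschitz one-body drifts remain ordered.*

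*Proof.* Each summand increases with $s_j$, so $D_i(s)\le D_i(\bar s+\varepsilon)$. A common upward shift decreases $D_i$. For the last claim, apply Gronwall's lemma to $\max_i(s_i-\bar s_i)_+$. ∎

**Lemma A.3** (a Bernstein–Walsh-type bound). *Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials for $e^{-NV}$ on an interval containing $[0,a]$. Put $K=e^{-NV}\sum_jp_j^2$, which on that interval is the one-point density of the Coulomb gas. Let $\rho$ be a real measure on $[0,a]$, possibly signed, with mass one and continuous logarithmic potential. Put $U(x)=V(x)-2\int\ln|x-y|\,d\rho(y)$. Then, for $z>a$,*
$$K(z)\le\frac{\exp\big[-N\big(U(z)-\max_{[0,a]}U\big)\big]}{\pi^2(z-a)}.$$

*Proof.* If $\deg p<N$, the function $F(z)=p(z)\,e^{-N\int\ln(z-y)\,d\rho(y)}$ is analytic off $[0,a]$ and is $O(1/z)$ at infinity. Cauchy's formula and Cauchy–Schwarz give
$$|F(z)|^2\le\frac1{\pi^2(z-a)}\int_0^a|F|^2.$$
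On the real axis $|F|^2=|p|^2e^{-NV+NU}$. Maximize over normalized $p$. ∎

**Lemma A.4** (Takeda's inequality [21]). *Consider a diffusion of the singular values with generator $\frac1{4N}(\Delta+\nabla\ln\mathfrak m\cdot\nabla)$, reversible for $\mathfrak m$. For $r<r'$, with a universal constant $C$,*
$$\int_{s_1\le r}\mathbb P_s(s_1\text{ reaches }r'\text{ by time }t)\,d\mathfrak m\le C\,\mathfrak m(s_1\le r')\,e^{-N(r'-r)^2/(Ct)}.$$

This follows by reflecting the process at $s_1=r'$ and using the forward–backward martingale decomposition of $s_1$.
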